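# LEGATO: Stable Menger Theorems for Near-Isometric Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Menger proved that a metric space embeds isometrically in $\mathbb R^k$ as soon as every $k+3$ of its points do. We prove approximate versions that allow extra dimensions. For Euclidean data we determine the worst-case number of dimensions up to logarithmic factors.

Suppose that every $2k+1$ points of an $n$-point set $T\subset\mathbb R^d$ embed in $\mathbb R^k$ with relative error $\delta\le1$. Then, for every $\epsilon\in(0,1]$, all of $T$ embeds with relative error $\epsilon\delta$ in $k^2\epsilon^{-2}\operatorname{polylog}n$ dimensions. The embedding is nonlinear, and its dimension is independent of $\delta$ and of the aspect ratio. A randomized algorithm finds it, or finds $2k+1$ offending points, in $ndk^2\epsilon^{-2}\operatorname{polylog}n$ real operations.

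For $1/k\le\epsilon\le1$ and a suitable $\delta$, this dimension is optimal up to logarithmic factors, even if every $n^{0.99}$ points embed in $\mathbb R^k$ with error $\delta$. For arbitrary metric spaces, error $\delta$ on every $k+3$ points gives error $O(k^4\sqrt\delta\log^9n)$ in $O(k\log^3n)$ dimensions, provided this error bound is at most one.

## 1 Introduction

Many methods in data analysis need a low-dimensional representation in which every pairwise distance is accurate. For a map $f$ from a finite metric space $(X,\rho)$ to Euclidean space, define

$$\operatorname{distortion}(f)=\max_{x\ne y}\left|\frac{\|f(x)-f(y)\|}{\rho(x,y)}-1\right|.$$

We say that $X$ *$\delta$-embeds* in $\mathbb R^k$ if some map into $\mathbb R^k$ has distortion at most $\delta$. Random projections give the basic guarantee.

**Theorem 1 (Johnson–Lindenstrauss [15]).** *For $0<\delta<1/2$, every $n$-point Euclidean set $\delta$-embeds in dimension $O(\delta^{-2}\log n)$.*

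At high accuracy this bound is large, even for data that need few dimensions. NuMax [13] therefore fits a linear map to all pairwise differences. ADAGIO, due to Błasiok and Tsourakakis [4], is much faster. Given an orthogonal projection of distortion $\delta$, it appends $O(\epsilon^{-2}\log n)$ random coordinates and obtains distortion $\epsilon\delta$. Its authors ask for better data-aware methods.

ADAGIO starts from one projection that works for the whole dataset. We ask what remains true if only *small subsets* have good embeddings, which may be nonlinear and unrelated to one another. For $\delta=0$ the answer is Menger's theorem [22]. For $\delta>0$, the direct analogue fails for metric spaces if no dimensions may be added [21].

**Contributions.** The notation $\tilde O$ hides powers of $\log n$.

- **A Menger theorem with no loss of accuracy (Theorem 2).** If every $2k+1$ points of a Euclidean set $\delta$-embed in $\mathbb R^k$, then the set $\epsilon\delta$-embeds in dimension $\tilde O(k^2/\epsilon^2)$. The construction takes $\tilde O(ndk^2/\epsilon^2)$ real operations and never enumerates the pairs.
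- **A matching lower bound (Theorem 3).** For $1/k\le\epsilon\le1$, this worst-case dimension is optimal up to logarithms. Assuming that subsets of size $n^{1-\alpha}$ embed, for any fixed $\alpha>0$, does not improve it.
- **Arbitrary metrics (Theorem 4).** Menger's own condition on $k+3$ points is stable in dimension $\tilde O(k)$. The distortion is $\tilde O(k^4\sqrt\delta)$, whenever that bound is at most one.

These are theoretical results, and the logarithmic factors are large. Theorem 2 improves on Theorem 1 when $\delta\ll1/(k\log^7n)$. Our maps are defined only on the given points.

**Roadmap.** Section 2 discusses earlier work. Section 3 gives the Euclidean construction, Section 4 the lower bound, and Section 5 the result for metrics. Section 6 concludes.

## 2 Related Work

**Random and data-aware projections.** The worst-case dimension for Euclidean sets is known; see Larsen and Nelson [18] and Jain [14]. Grant, Hegde and Indyk [12] give algorithms that compete with the best orthogonal projection. Our last step, appending a random projection, comes from ADAGIO [4].

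**Local-to-global theorems.** Matoušek and Sidiropoulos [21, Theorem 1.3] construct metrics whose small subsets embed almost isometrically in the plane, although the whole space needs large distortion there. This is the closest earlier statement to ours. Charikar, Makarychev and Makarychev [6] study the analogous question for $\ell_1$, with unrestricted dimension.

**Multiscale embeddings.** Local dimension reductions are glued in [2, 11] to embed snowflaked distances, in a dimension that grows with the accuracy. Trees of local principal components appear in [1]. Reifenberg-type theorems [8, 9] treat spaces whose balls resemble entire Euclidean balls. Our sets may be degenerate at every scale.

**Borrowed tools.** We use maximum-volume pivots [10], partitions in rounds [20], and hashing as in CountSketch [5]. Alternately removing a low-rank kernel and tapering the remainder is an idea from spatial statistics [16]. Identity (4) below is a discrete form of the IMS localization formula [23]. Section 4 ends with a counting argument in the style of [18]. Section 5 uses partitions of unity and local growth in the spirit of [17, 19].

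## 3 Proposed Method

Our method is LEGATO (Local Embeddings Glued Across a Tree of Overlaps). Let $n\ge2$ and $\ell=1+\lceil\log_2n\rceil$. The letter $C$ denotes absolute constants. "With high probability" means failure probability at most $n^{-10}$, arranged by the choice of constants. Arithmetic, square roots, floors, and uniform or Gaussian samples have unit cost.

> **Algorithm 1: LEGATO**
>
> **Input:** $T\subset\mathbb R^d$, an integer $k\ge1$, and $\delta,\epsilon\in(0,1]$.
>
> 1. Build a random tree of overlapping subsets of $T$.
> 2. Fit a subspace at each node by Lemma 1, with $j=k$. If a witness is found, return it.
> 3. Set $\eta=\epsilon/(C\sqrt k\,\ell^7)$ and $m=\lceil Ck\ell/\eta^2\rceil$. Draw $S\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries.
> 4. Apply Lemma 4 to $M(x,y)=\big(\langle x,y\rangle-(1-\eta)\langle Sx,Sy\rangle\big)/\eta$, obtaining $W$.
> 5. Output $f(x)=\big(\sqrt\eta\,W(x),\sqrt{1-\eta}\,Sx\big)$.

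**Theorem 2.** *Let $T\subset\mathbb R^d$ have $n$ points, let $k\ge1$, and let $\delta,\epsilon\in(0,1]$. If every subset of at most $2k+1$ points $\delta$-embeds in $\mathbb R^k$, then $T$ $\epsilon\delta$-embeds in dimension $O(k^2\epsilon^{-2}\ell^{15})$.*

*On any input, with probability at least $1-n^{-2}$, one can find in $\tilde O(ndk^2/\epsilon^2)$ operations either such an embedding or $2k+1$ points that do not $\delta$-embed in $\mathbb R^k$.*

We will see that the data lie locally within about $\sqrt\delta$ of a subspace. The aim is to join these subspaces while paying only the square of that quantity.

**Fitting a subspace.**

**Lemma 1.** *Let $1\le j\le k$ and $\beta^2=72k^2j^{-3/2}\delta$. Let $c\in Y\subset T$, and let $b:Y\to(0,\infty)$ satisfy*
$$b(x)b(y)\ge\|x-c\|^2+\|y-c\|^2\qquad(x,y\in Y).$$
*In $\tilde O(|Y|dk^2)$ operations one can find one of the following:*

- *a witness, namely $k+j+1$ points that do not $\delta$-embed in $\mathbb R^k$;*
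- *a linear subspace $V$, spanned by at most $2k$ points of $Y$, with $\operatorname{dist}(x,V)\le\beta b(x)$ on $Y$.*

*Proof.* Put $q=k+j$ and $z_x=(x-c)/b(x)$. If these vectors span fewer than $q$ dimensions, take $V=\operatorname{span}Y$.

Otherwise choose a set $J$ of $q$ points greedily, each time maximizing the distance of $z_x$ from the span of the earlier choices. The resulting volume is at least $1/q!$ times the maximum [7]. Let $h$ be the least distance from a chosen vector to the span of the others, and let $I$ index those others. While some $z_y$ is farther than $2h$ from $\operatorname{span}z_I$, replace $J$ by $I\cup\{y\}$ and recompute $h$ and $I$. Each swap doubles the volume, so there are $O(q\log q)$ swaps, each costing $O(|Y|dq)$.

If finally $2h\le\beta$, take $V=\operatorname{span}(I\cup\{c\})$. Otherwise return $J\cup\{c\}$.

To justify the second output, suppose that $J\cup\{c\}$ does $\delta$-embed in $\mathbb R^k$. Squared distances change by relative error at most $3\delta$. By polarization, the Gram matrix $G$ of $z_J$ is then entrywise within $9\delta/2$ of a matrix of rank at most $k$. By the Eckart–Young theorem, its $j$ smallest eigenvalues satisfy $\sum\lambda_i^2\le(9q\delta/2)^2$.

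Every diagonal entry of $G^{-1}$ is at most $h^{-2}$. Hence those eigenvalues have harmonic mean at least $jh^2/q$, and $\sum\lambda_i^2\ge j^3h^4/q^2$. Together these bounds give $4h^2\le\beta^2$. ∎

**A tree of overlapping sets.** Draw a standard Gaussian matrix $G$ with $t=O(\ell)$ rows, and write $|x|=\|Gx\|_\infty$. With high probability,
$$\|x-y\|\le|x-y|\le C\sqrt\ell\,\|x-y\|\qquad(x,y\in T).\tag{1}$$
Fix such a $G$. In building the tree we identify $x$ with $Gx\in\ell_\infty^t$. Put $\Lambda=144t\ell$ and $\operatorname{clip}(u)=\min(1,\max(0,u))$.

Each node $v$ holds a set $T_v$. The root holds $T$, and singletons are leaves. At any other node, let $c=c_v$ be a point of $T_v$ nearest to its coordinatewise median. Let $r=r_v>0$ be the least radius of a closed ball about $c$ that contains more than half of $T_v$. Define
$$b_v(x)=r+|x-c|^2/r.$$
If a subset contains more than half of $T_v$, its bounding box contains the median. Its diameter is therefore at least $r/2$.

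We now draw *regions* in rounds, with fresh randomness at each node.

- Round $0$ has one *outer* region, $\{x:|x-c|>r'\}$, where $r'$ is uniform in $[r,2r]$.
- In each round $i\ge1$, the *inner* regions are the open cells of a uniformly shifted grid of side $r/3$.

For a region $Z$, let $g_Z(x)=(\Lambda/r)\operatorname{dist}(x,Z^c)$. Let $g_i$ be the maximum of $g_Z$ over round $i$. For $Z$ in round $i$, set
$$\sigma_Z(x)=\min\{g_Z(x),\,6-g_0(x),\dots,6-g_{i-1}(x)\}.$$
This function is $\Lambda/r$-Lipschitz. There is a child for each $Z$ such that $\{x\in T_v:\sigma_Z(x)>2\}$ is nonempty, and the child holds this set.

Let $\theta_v(x)$ be the vector $(\operatorname{clip}(\sigma_Z(x)-2))_Z$, normalized to Euclidean length one. Before normalization it has an entry equal to one, in the first round with $g_i(x)\ge3$.

Each child holds at most half of $T_v$, so there are at most $\ell$ levels. Points of an inner child have $g_0<4$, hence $|x-c|<3r$ and $b_v(x)\le10r$. In particular, $\theta_v$ is constant where $|x-c|\ge3r$.

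The path from the root to a node consists of *steps* $(w,Z)$, each a node and one of its regions. Call a node *near* $(x,\rho)$ if its steps with $r_w\ge\rho$ all have $\sigma_Z(x)>0$, and its other steps are all outer.

**Lemma 2.** *For some $s=O(\ell)$, with high probability, every level has at most $s$ nodes near $(x,\rho)$, for all $x\in T$ and $\rho\ge0$. In particular, each point lies in at most $s$ nodes per level.*

*Proof.* Fix $(x,\rho)$. The parent of a near node is near. A near node with $r_v<\rho$ has at most one near child.

At any other near node, let $N$ count the regions with $\sigma_Z(x)>0$. There is at most one per round, and none after the first round with $g_i(x)\ge6$. Put $p=36t/\Lambda=1/(4\ell)$. Then
$$\Pr[0<g_0(x)<6]\le p,\qquad \Pr[g_i(x)<6]\le p\quad(i\ge1).$$
Splitting according to whether $g_0(x)=0$ gives $\Pr[N>i]\le2p^i\le(2p)^i$ for $i\ge1$.

The near nodes are thus dominated by a branching process whose offspring law is geometric on $\{1,2,\dots\}$, with success probability $1-2p$. Generation $a\le\ell$ of this process is geometric with success probability $(1-2p)^a\ge1/2$. It exceeds $s$ with probability at most $2^{-s}$.

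Every $r_v$ is an interpoint distance, so only $O(n^3)$ pairs $(x,\rho)$ matter. A union bound finishes the proof, and $\rho=0$ gives the last assertion. ∎

This count includes regions without data, so it also bounds the number of rounds that must be inspected. Generating rounds on demand, we can build the tree in $\tilde O(n)$ operations once the points $Gx$ are known. We can list the nodes near $(x,\rho)$ in $\tilde O(1)$ operations by descending from the root.

Apply Lemma 1 to $(T_v,c_v,b_v)$ at each internal node. Its hypothesis follows from (1). Assume that no witness appears, and call the subspace $V_v$. At a leaf take $V_v=\operatorname{span}T_v$. Let $U_v$ be the sum of these subspaces over $v$ and its ancestors, so that $\dim U_v\le2k\ell$.

Put $R_0=\max_{x\in T}\|x\|/\beta$, and define two further quantities.

- $R_v$ is the minimum of $R_0$ and the radii $r_w$ of the inner steps leading to $v$.
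- $m_v(x)$ is the minimum of $R_0$ and the values $b_w(x)$ over the proper ancestors $w$ of $v$.

Then $m_v\le10R_v$ on $T_v$.

**Sharing coordinates.** A level may have many nodes, so its nodes must share coordinates.

**Lemma 3.** *With high probability one can construct unit vectors $\omega_v(x)\in\mathbb R^{2s^2}$, for $x\in T_v$, such that the following hold.*

1. *For internal $v$ and $x,y\in T_v$,*
$$b_v(x)b_v(y)\|\theta_v(x)-\theta_v(y)\|^2\le Cs\Lambda^2|x-y|^2.$$
2. *For $x,y\in T_v$,*
$$m_v(x)m_v(y)\|\omega_v(x)-\omega_v(y)\|^2\le Cs\Lambda^2|x-y|^2.$$
3. *Let $u\ne v$ be on the same level, with $x\in T_v$ and $y\in T_u$. If $\langle\omega_v(x),\omega_u(y)\rangle\ne0$, then*
$$m_v(x)m_u(y)\le C\Lambda^2|x-y|^2.$$

*Proof.* Normalization is 1-Lipschitz on vectors of length at least one. Lemma 2 therefore gives
$$\|\theta_v(x)-\theta_v(y)\|^2\le\min\{2,\;2s\Lambda^2|x-y|^2/r_v^2\}.$$
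The left side vanishes unless one point, say $x$, is within $3r_v$ of $c_v$. In that case $b_v(x)b_v(y)\le190r_v^2+20|x-y|^2$. This proves part 1.

Let $\phi_u(x,\rho)$ be the maximum of $\operatorname{clip}(1-\sigma_Z(x))$ over the steps $(w,Z)$ leading to $u$ with $r_w\ge\rho$. An empty maximum is zero. This function is $\Lambda/\rho$-Lipschitz in $x$. If $R_u\ge\rho$ and $\phi_u(x,\rho)<1$, then $u$ is near $(x,\rho)$.

Order each level by decreasing $R_v$, and write $u\prec v$ if $u$ comes first. For $i=1,\dots,s$, hash each node independently and uniformly to $H_i(v)\in[2s]$. Form an $s\times2s$ array whose only possible nonzero entry in row $i$ is at position $H_i(v)$ and equals
$$\min\{\phi_u(x,R_v):u\prec v,\ H_i(u)=H_i(v)\}.$$
An empty minimum is one. At most $s$ nodes can lower this entry, so it equals one with probability at least $1/2$. With high probability, every array with $x\in T_v$ has an entry equal to one. Normalize it to obtain $\omega_v(x)$. This map is $\sqrt s\Lambda/R_v$-Lipschitz on $T_v$, which proves part 2.

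For part 3, assume by symmetry that $u\prec v$. A nonzero inner product forces $\phi_u(x,R_v)>0$. Some step $(w,Z)$ leading to $u$ then has $r_w\ge R_v$, $\sigma_Z(x)<1$ and $\sigma_Z(y)>2$. Hence $r_w\le\Lambda|x-y|$.

If the step is inner, then $|y-c_w|\le3r_w$. If it is outer, then $|x-c_w|\le3r_w$. In both cases $|y-c_w|\le4\Lambda|x-y|$, and
$$m_v(x)m_u(y)\le10r_wb_w(y)\le170\Lambda^2|x-y|^2.\qquad∎$$

**Gluing.** The form in the next lemma need not be positive semidefinite on all of $\mathbb R^d$.

**Lemma 4.** *Let $M$ be a symmetric bilinear form such that*
$$\tfrac12\|z\|^2\le M(z,z)\le\tfrac32\|z\|^2\quad\text{on }U_v+\operatorname{span}(x,y)\tag{2}$$
*for every node $v$ and all $x,y\in T_v$. Then there is $W:T\to\mathbb R^{O(k\ell^3)}$ with*
$$\big|\,\|W(x)-W(y)\|^2-M(x-y,x-y)\big|\le C\ell^7\beta^2\|x-y\|^2.$$

*Proof.* Let $P_v$ be the $M$-orthogonal projection onto $U_v$, and put
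$$K_v(x,y)=M(x-P_vx,\,y-P_vy).$$
Write $P_v^-$ and $K_v^-$ for the parent's projection and kernel. At the root these are $0$ and $M$. Let $A_vx\in\mathbb R^{2k}$ be the coordinates of $(P_v-P_v^-)x$ in an $M$-orthonormal basis of the range of $P_v-P_v^-$, padded with zeros. Then
$$\langle A_vx,A_vy\rangle=K_v^-(x,y)-K_v(x,y).$$

By (2), $0\le K_v(x,x)\le\frac32\operatorname{dist}(x,U_v)^2$ on $T_v$, and Cauchy–Schwarz applies to $K_v(x,y)$. Thus, for $x,y\in T_v$,
$$\|A_vx\|^2\le\tfrac32\beta^2m_v(x)^2,\qquad |K_v(x,y)|\le\tfrac32\beta^2b_v(x)b_v(y).\tag{3}$$
The second bound is for internal nodes. At a leaf, $K_v$ vanishes on $T_v$.

Define $\Theta_{\rm root}=1$. For the child $u$ of $v$ with region $Z$, let $\Theta_u(x)=\Theta_v(x)\theta_v(x)_Z$, extended by zero outside $T_u$. On each level,
$$\sum_v\Theta_v(x)^2\le1,\qquad\sum_v\Theta_v(x)\le\sqrt s.$$
Since $\theta_v(x)$ is a unit vector, telescoping down the tree gives
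$$\sum_v\Theta_v(x)\Theta_v(y)\langle A_vx,A_vy\rangle
=M(x,y)-\frac12\sum_{v\text{ internal}}\Theta_v(x)\Theta_v(y)K_v(x,y)\|\theta_v(x)-\theta_v(y)\|^2.\tag{4}$$

Now set
$$W(x)=\bigoplus_{a}\ \sum_{v\text{ on level }a}\Theta_v(x)\,\omega_v(x)\otimes A_vx.$$
Its dimension is at most $4ks^2\ell$. The difference $\langle W(x),W(y)\rangle-M(x,y)$ has three sources:

- the last sum in (4);
- the factors $\langle\omega_v(x),\omega_v(y)\rangle=1-\frac12\|\omega_v(x)-\omega_v(y)\|^2$;
- the terms from distinct nodes on one level.

By (3) and the corresponding parts of Lemma 3, each contributes at most $Cs\Lambda^2\beta^2|x-y|^2$ per level. Summing over the levels and using (1) gives
$$|\langle W(x),W(y)\rangle-M(x,y)|\le C\ell^7\beta^2\|x-y\|^2.$$
This includes the case $x=y$, where the error is zero. Expanding $\|W(x)-W(y)\|^2$ proves the lemma. ∎

**Appending random coordinates.**

*Proof of Theorem 2.* If the promised dimension exceeds $d$, use the identity. Otherwise run Algorithm 1, with $\beta^2=72\sqrt k\,\delta$. Any witness it returns is valid by Lemma 1.

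The singular values of a standard Gaussian $m\times q$ matrix, $q\le m$, lie within $\sqrt q+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [25]. Condition (2) involves polynomially many subspaces of dimension $O(k\ell)$, all independent of $S$. With high probability, $\|Sz\|^2=(1\pm\eta/2)\|z\|^2$ on all of them. Since
$$M(z,z)=\|z\|^2+\frac{1-\eta}{\eta}\big(\|z\|^2-\|Sz\|^2\big),$$
condition (2) holds. Lemma 4 and the choice of $\eta$ give
$$\big|\,\|f(x)-f(y)\|^2-\|x-y\|^2\big|\le C\eta\ell^7\beta^2\|x-y\|^2\le\epsilon\delta\|x-y\|^2.$$
The dimension is $m+O(k\ell^3)=O(k^2\epsilon^{-2}\ell^{15})$.

For the running time, Lemma 2 gives $\sum_v|T_v|\le ns\ell$. The calls to Lemma 1 therefore cost $\tilde O(ndk^2)$ in total. Each $\omega_v(x)$ is computed from the near nodes in $\tilde O(1)$ operations. Computing all $Sx$ costs $O(ndm)$. As $m\le d$, we can then carry $Sz$ along with each vector $z$ and evaluate $M$ in $O(d)$ operations. Gram–Schmidt along the tree yields all $A_vx$ in $\tilde O(ndk)$ operations. ∎

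The value of $k$ need not be known. We can double it until no witness appears. The previous witness, if any, then certifies that no map into $k/2$ dimensions has distortion $\delta$.

## 4 Lower Bound

**Theorem 3.** *Fix $\alpha\in(0,1/2]$. For all sufficiently large $k$ and all $\epsilon\in[1/k,1]$, there are $\delta\in(0,1)$ and a Euclidean set $T$ of $n=k^{\Theta(1/\alpha)}$ points such that:*

1. *every subset of at most $n^{1-\alpha}$ points $\delta$-embeds in $\mathbb R^k$, and $n^{1-\alpha}\ge2k+1$;*
2. *every embedding of $T$ with distortion at most $\epsilon\delta$ has dimension at least $k^2/(\epsilon^2\ln^{22}k)$.*

We place orthonormal frames at the vertices of a locally sparse graph and carry both frames along each edge. This forces an embedding to preserve their matrix of inner products in nuclear norm. That requirement is much stronger than preserving the individual entries.

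**Construction.** Asymptotics refer to $k\to\infty$. Set
$$L=\ln k,\quad q=\lfloor k/L^{10}\rfloor,\quad D=\lceil q/\epsilon^2\rceil,\quad N=\lceil k^{17/\alpha}\rceil,$$
$$\gamma=\frac1{L\sqrt{Dq}},\quad\tau=\frac L{\sqrt k},\quad\nu=q^{-2},\quad\delta=\tau\nu^2.$$
Note that $q\le D\le k^3$.

Take a random bipartite graph with $N$ vertices per side and edge probability $D/N$. With probability $1-o(1)$, all degrees lie in $[D/2,2D]$. The expected number of $i$-vertex sets spanning at least $2i$ edges is at most
$$\binom{2N}{i}\binom{i^2}{2i}(D/N)^{2i}\le(CiD^2/N)^i.$$
The sum over $1\le i\le N/D^3$ is $o(1)$. Fix a graph with these degrees and no such set. Any set of at most $N/D^3$ vertices can then be ordered so that each vertex has at most three earlier neighbors.

Give each edge $e$ a sign matrix $\Sigma_e\in\{\pm1\}^{q\times q}$. Let $\Sigma$ be the $Nq\times Nq$ block matrix they form, with zero blocks for nonedges. Call the signs *good* if
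$$\|\Sigma_e\|\le C\sqrt q\ \text{ for all }e,\qquad\|\Sigma\|\le1/\gamma.$$
At least half of all choices are good. Indeed, the first bound fails with probability at most $2e^{-q}$ per edge [25]. The second fails with probability at most $2Nqe^{-L^2/4}$, by the matrix Rademacher bound [24]: a $p\times p$ matrix with at most $v$ independent signs per row and column, and zeros elsewhere, has norm above $u$ with probability at most $2pe^{-u^2/(2v)}$.

For good signs, $\begin{pmatrix}I&\gamma\Sigma\\\gamma\Sigma^T&I\end{pmatrix}$ is a Gram matrix. It gives each vertex $a$ an orthonormal frame $Q_a$ of $q$ vectors. For an edge $e=ab$, oriented from left to right, $Q_a^TQ_b=\gamma\Sigma_e$. Distinct nonadjacent vertices have orthogonal frames.

The *sites* are the basis vectors $e_a\in\mathbb R^{2N}$, together with
$$(1-i/q^2)e_a+(i/q^2)e_b\qquad(q\le i\le q^2-q)$$
for each edge $ab$. Let $w_p$ be the smallest nonzero coordinate of the site $p$. By Theorem 1, choose $\hat p\in\mathbb R^{\lfloor k/2\rfloor}$ with $\|p-p'\|\le\|\hat p-\hat p'\|\le2\|p-p'\|$.

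The set $T$ consists of all points $(\hat p,\nu w_pu)$, where $u$ is zero or a column of some $Q_a$ with $a\in\operatorname{supp}p$. We have $N\le n\le Nk^7$. Hence $n^{1-\alpha}\ge2k+1$ and $2n^{1-\alpha}\le N/D^3$.

**Large subsets embed.** A subset of $n^{1-\alpha}$ points involves at most $N/D^3$ vertices. Order them as above. We construct orthonormal frames $Q'_a$ in $\mathbb R^{\lfloor k/2\rfloor}$ with two properties:

- $Q_a'^TQ'_b=Q_a^TQ_b$ for adjacent vertices;
- for all $a\ne b$, the matrix $Q_a'^TQ'_b$ has norm at most $1/4$ and entries at most $\tau$ in absolute value.

For the next vertex $b$, let $E$ concatenate the frames of its earlier neighbors, and let $B$ stack the required blocks. The spectrum of $E^TE$ lies in $[1/2,3/2]$, and $\|B\|=O(\gamma\sqrt q)=o(1)$. Put
$$Q'_b=E(E^TE)^{-1}B+Z\big(I-B^T(E^TE)^{-1}B\big)^{1/2},$$
where $Z$ is a uniformly random orthonormal $q$-frame perpendicular to $E$. Then $Q'_b$ is orthonormal and $E^TQ'_b=B$. As $\gamma\le\tau$, both properties hold for the neighbors of $b$.

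Consider an earlier nonneighbor $a$. The first term contributes $o(1)$ to the norm of $Q_a'^TQ'_b$. By induction, its contribution to each entry is at most
$$\tau\sqrt{3q}\cdot2\cdot\gamma\sqrt{3q}\le6\tau/L.$$
For the second term, concentration on the sphere bounds each fixed bilinear evaluation on unit vectors by $u$, except with probability $2e^{-\Omega(u^2k)}$. Apply this to the entries, and to two nets of size $9^q$. A union bound shows that some $Z$ contributes at most $\tau/2$ to every entry and at most $1/8$ to the norm, for all $a$. This completes the induction.

Replace every frame vector $u$ by its counterpart $u'$. A squared distance between points at sites $p,p'$ changes only if their frame vectors belong to distinct nonadjacent vertices. Each of those vertices is then absent from the other site's support, so $\|p-p'\|^2\ge2w_pw_{p'}$. The change is at most
$$2\nu^2w_pw_{p'}\tau\le\delta\|p-p'\|^2.$$
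This proves part 1.

**The whole set does not.** Let $f:T\to\mathbb R^m$ have distortion at most $\epsilon\delta$, and define
$$Y_p(u)=\frac{f(\hat p,\nu w_pu)-f(\hat p,0)}{\nu w_p}.$$
An inner product of two differences is a combination of four squared distances. Therefore
$$|\langle Y_p(u),Y_{p'}(v)\rangle-\langle u,v\rangle|\le C\epsilon\tau\,\frac{\|p-p'\|^2+\nu^2(w_p^2+w_{p'}^2)}{w_pw_{p'}}.\tag{5}$$

Fix an edge $e=ab$, with consecutive sites $p_0=e_a,p_1,\dots,p_J=e_b$. Put $d_0=d_{J-1}=q^{-1/2}$, and $d_i=1/(q^2w_{p_i})$ otherwise. For $p,p'\in\{p_i,p_{i+1}\}$, the bound in (5) is $O(\epsilon\tau d_i^2)$. Also
$$\sum d_i=O(L),\qquad\sum d_i^2=O(1/q).$$

Apply $Y_{p_i}$ to the columns of $Q_a$ and $Q_b$, obtaining matrices $E_i$ for $i<J$ and $F_i$ for $i>0$. Then
$$E_0^TF_J=E_0^TF_1+\sum_{i=1}^{J-1}E_i^T(F_{i+1}-F_i)+\sum_{i=1}^{J-1}(E_0-E_i)^T(F_{i+1}-F_i).$$
By (5), the first two terms together equal $\gamma\Sigma_e$ up to $O(\epsilon\tau/q)$ per entry. Also by (5), the increments $E_{i+1}-E_i$ and $F_{i+1}-F_i$ have Frobenius norm $O(\sqrt{q\epsilon\tau}\,d_i)$. The nuclear norm satisfies $\|A^TB\|_*\le\|A\|_F\|B\|_F$, so
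$$\|E_0^TF_J-\gamma\Sigma_e\|_*=O(q\epsilon\tau L^2)=O(\gamma q^{3/2}/L).\tag{6}$$
The matrices $E_0$ and $F_J$ depend only on the vertices $a$ and $b$, respectively.

Suppose that every good choice of signs admits such an $f$ in dimension $m\le Dq$. Round the coordinates of the $2Nq$ vectors $Y_{e_a}(u)$ to multiples of $k^{-10}$. These vectors have norm at most two, so there are $\exp(O(NqmL))$ possible outcomes. Since $m\le k^4$ and $\gamma\ge1/(Lk^2)$, rounding preserves (6).

If two good choices have the same outcome, then on every edge
$$\|\Sigma_e-\Sigma'_e\|_F^2\le\|\Sigma_e-\Sigma'_e\|\,\|\Sigma_e-\Sigma'_e\|_*=o(q^2).$$
They therefore differ in at most a quarter of their signs. There are at least $NDq^2/2$ signs. By Hoeffding's inequality, one outcome accounts for at most an $\exp(-NDq^2/16)$ fraction of all choices.

At least half of the choices are good, so $m=\Omega(Dq/L)=\Omega(k^2/(\epsilon^2L^{21}))$. Some good choice thus satisfies part 2. ∎

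## 5 Arbitrary Metrics

Without an ambient Euclidean space, we must first construct one.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $(X,\rho)$ have $n$ points, let $k\ge1$ and $\delta>0$, and suppose that every subset of at most $k+3$ points $\delta$-embeds in $\mathbb R^k$. If $\Gamma=Ck^4\ell^9\sqrt\delta\le1$, then $X$ $\Gamma$-embeds in dimension $O(k\ell^3)$.*

*Proof.* **Charts.** Every ball $B=B(z,r)$ has a map $\varphi_B:B\to\mathbb R^k$ with
$$\big|\,\|\varphi_B(x)-\varphi_B(y)\|^2-\rho(x,y)^2\big|\le Ck^2\delta r^2.\tag{7}$$
This is immediate if $|B|\le k+3$. Otherwise put $\lambda=9(k+2)\delta r^2$ and
$$G(x,y)=\tfrac12\big(\rho(x,z)^2+\rho(y,z)^2-\rho(x,y)^2\big)+2\lambda\mathbf 1_{x=y}.$$
Each principal submatrix of order at most $k+2$ is within $\lambda$, in operator norm, of $2\lambda I$ plus a positive semidefinite matrix of rank at most $k$. In particular it is positive definite.

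Choose $k+1$ indices with maximum principal determinant. That submatrix has an eigenvalue at most $3\lambda$. Some diagonal entry of its inverse is therefore at least $1/(3(k+1)\lambda)$. Delete that index, leaving $I$. By maximality, the Schur complement of $G_{II}$ has diagonal entries at most $3(k+1)\lambda$. Its $2\times2$ principal submatrices are positive semidefinite, so all its entries obey this bound in absolute value. Hence $\varphi_B(x)=G_{II}^{-1/2}G_{Ix}$ satisfies (7).

**Alignment.** Suppose the squared distances of two maps $a,b:Y\to\mathbb R^k$ differ by at most $\xi$. We claim that, after a rigid motion of $\ell_2$, the maps differ pointwise by at most $3k\sqrt\xi$.

Translate both maps to vanish at a common point. Among the vectors $(a(x),b(x))$, choose a basis of their span with maximum volume. It has at most $2k$ elements, and by Cramer's rule every vector has coefficients in $[-1,1]$. Let $A$ and $B$ be the two halves of the basis matrix. The square-root inequality [3, Theorem X.1.1] gives
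$$\|(A^TA)^{1/2}-(B^TB)^{1/2}\|\le\|A^TA-B^TB\|^{1/2}\le\sqrt{3k\xi}.$$
The map $Au\mapsto(A^TA)^{1/2}u$ is an isometry, and likewise for $B$. The claim follows.

Consequently, charts of balls of radius at most $r$ can be aligned on their intersection to within $\zeta r$, where $\zeta=O(k^2\sqrt\delta)$. By the hypothesis on $\Gamma$, we may assume that $\zeta\ell^2$ is small.

**Joining the charts.** By induction over radii $r=2^i$, we construct $F_B:B\to\ell_2$ with $\|F_B-\varphi_B\|\le2\zeta r$ pointwise. For $r$ below the minimum distance, take $F_B=\varphi_B$.

For the inductive step, align the chart of each $B_w=B(w,r/2)$, $w\in X$, with $\varphi_B$ on $B\cap B_w$. Let $G_w$ be the correspondingly moved copy of $F_{B_w}$. Then $\|G_w-\varphi_B\|\le2\zeta r$ on this intersection.

Put $\psi_w(x)=\operatorname{clip}(2-8\rho(x,w)/r)$, and let $\theta(x)$ be the unit vector proportional to $(\psi_w(x)^\ell)_w$. For a family of vectors $g=(g_w)$, define
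$$\bar g=\sum_w\theta_w^2g_w,\qquad\mathcal T_\theta g=\big(\bar g,(\theta_w(g_w-\bar g))_w\big).$$
This linear map sends a constant family $a$ to $(a,0)$, and $\|\mathcal T_\theta g\|^2=\sum\theta_w^2\|g_w\|^2$. Thus
$$F_B(x)=\mathcal T_{\theta(x)}(G_w(x))_w$$
is within $2\zeta r$ of $(\varphi_B(x),0)$, as required.

Fix distinct $x,y\in B$ and let $h=\rho(x,y)$. If $h>r/16$, then (7) shows that the relative squared error is $O(\zeta)$.

Suppose $h\le r/16$. Every $w$ with positive weight at $x$ or $y$ has $x,y\in B_w$. Moreover, $\psi_w(x)=\psi_w(y)$ outside $\mathcal A=B(x,r/2)\setminus B(x,r/16)$. Put
$$\kappa_r=\min\left\{1,\frac{|\mathcal A|}{|B(x,r/16)|}\right\}\le\log_2\frac{|B(x,r/2)|}{|B(x,r/16)|}.$$
Then $\sum_r\kappa_r\le3\ell$.

Let $\mu_w=\max(\psi_w(x),\psi_w(y))$, and let $Z$ be the larger of $\sum\psi_w(x)^{2\ell}$ and $\sum\psi_w(y)^{2\ell}$. We have $Z\ge|B(x,r/16)|$. Hölder's inequality and $n^{1/\ell}\le2$ give $\sum\mu_w^{2\ell-2}\le4Z$. Together these bounds give $\sum_{\mathcal A}\mu_w^{2\ell-2}\le4\kappa_rZ$.

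Each $\psi_w$ is $8/r$-Lipschitz. In any norm, the normalizations of $u$ and $v$ differ by at most $2\|u-v\|/\max(\|u\|,\|v\|)$. The mean value theorem therefore yields
$$\|\theta(x)-\theta(y)\|^2\le C\kappa_r\frac{\ell^2h^2}{r^2},\qquad\sum_w|\theta_w(x)^2-\theta_w(y)^2|\le C\kappa_r\frac{\ell h}r.\tag{8}$$

Write $\theta=\theta(x)$, $\theta'=\theta(y)$, $g_w=G_w(x)-G_w(y)$ and $e_w=G_w(y)-\varphi_B(y)$. Then $F_B(x)-F_B(y)=\mathcal T_\theta g+R$, where
$$R=(\mathcal T_\theta-\mathcal T_{\theta'})e=\Big(\bar e-\bar e',\ \big((\theta_w-\theta'_w)(e_w-\bar e')+\theta_w(\bar e'-\bar e)\big)_w\Big).$$
Here $\bar e'$ is the mean with weights $\theta_w'^2$.

We have $\|e_w\|\le2\zeta r$ and, inductively, $\|g_w\|\le2h$. The first bound in (8) gives $\|R\|^2\le C\kappa_r\zeta^2\ell^2h^2$. Since $\theta_w|\theta_w-\theta'_w|\le|\theta_w^2-\theta_w'^2|$, the second gives $|\langle\mathcal T_\theta g,R\rangle|\le C\kappa_r\zeta\ell h^2$. Hence
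$$\|F_B(x)-F_B(y)\|^2=\sum_w\theta_w^2\|g_w\|^2\pm C\kappa_r\zeta\ell h^2.$$

The relative squared error for this pair thus grows by at most $C\kappa_r\zeta\ell$ at scale $r$. Its total is $O(\zeta\ell^2)$, which also maintains the inductive bound on $g_w$. A ball containing $X$ gives a Euclidean embedding with distortion $O(k^2\ell^2\sqrt\delta)$.

**Reducing the dimension.** Every $k+2$ points of this image $\delta'$-embed in $\mathbb R^k$, with $\delta'=O(k^2\ell^2\sqrt\delta)\le1$. Apply Section 3 with $j=1$, taking $M$ to be the standard inner product. No witness can appear, and $\beta^2=72k^2\delta'$. Lemma 4 gives dimension $O(k\ell^3)$ and total distortion $O(k^4\ell^9\sqrt\delta)$. ∎

## 6 Conclusion

**Summary.** For Euclidean data, small subsets determine the dimension of a near-isometry up to squaring and logarithmic factors. The square is unavoidable, even with information about subsets of size $n^{1-\alpha}$. An embedding or a small obstruction can be found in time nearly linear in the number of points. For arbitrary metrics, Menger's condition is stable with a square-root loss in accuracy.

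**Open Problems.** We do not know whether $\sqrt\delta$ can be replaced by $\delta$ in Theorem 4. It would also be useful to reduce the logarithmic factors, and to extend the maps to points outside the dataset.
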